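# Optimal Robust Planning against State Adversaries Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose observations can be perturbed is commonly modeled by a state-adversarial Markov decision process (SA-MDP). Planning in this model is at least as hard as in a partially observable MDP (POMDP), which is PSPACE-complete, and it can be done in exponential time. This work closes the gap for episodes of polynomial length. First, when the environment is given by a simulator, it is EXPTIME-complete to distinguish an optimal robust value near 1 from one near 0, even if each coordinate can be perturbed by only one level. Hence, unless PSPACE = EXPTIME, polynomially many rounds of adversarial training do not suffice, even with exact best responses. Second, deciding whether the optimal robust value reaches a threshold is EXPTIME-complete in tabular environments, even when the states lie on a line and each can be confused with only a constant number of others. Finally, tabular values can be approximated in polynomial space, and near-optimal policies can be found in polynomial time when the confusion is bounded.

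## 1 Introduction

Small perturbations of its observations can ruin a well-trained reinforcement learning agent (Huang et al., 2017). Zhang et al. (2020) formalized this threat as the SA-MDP. An adversary sees the true state and shows the agent a nearby one, and the agent seeks the policy with the best worst-case return.

Each side's problem is well understood when the other side is fixed. The adversary faces an MDP, and the agent faces a POMDP. This has led to methods that train the two in alternation (Zhang et al., 2021; Sun et al., 2022).

The max-min problem itself is less well understood. McMahan et al. (2024) proved that optimal defense is NP-hard, and a direct embedding of POMDPs raises this to PSPACE-hardness. The general upper bound is exponential time (EXP). To our knowledge, this gap has remained open. It contains a basic question: *is planning against adversarial observations harder than planning against noisy ones?*

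We show that it is, unless PSPACE = EXP. The difficulty in proving this is that a state adversary is an unusual opponent. It cannot touch the true state, so it cannot commit to a move. It also sees everything, so the environment cannot test it with a secret. In the tabular case, moreover, the environment has only logarithmically many bits of memory.

Our contributions, summarized in Table 1, are as follows.

**(1).** With a simulator, any nontrivial additive approximation of the optimal robust value is EXP-complete. This gives a barrier to adversarial training with polynomially many rounds.

**(2).** The exact tabular problem is EXP-complete. This also settles the finite-horizon threshold problem for one-sided partially observable stochastic games.

**(3).** Tabular approximation is PSPACE-complete. It has a fully polynomial scheme when each observation is compatible with a bounded number of states.

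*Table 1. Complexity of the optimal value, with the horizon in unary.*

| Input and accuracy | MDP | POMDP | SA-MDP (this paper) |
|---|---|---|---|
| Simulator, constant error | in PSPACE | in PSPACE | **EXP-complete** |
| Tabular, exact | in P | PSPACE-complete | **EXP-complete** |
| Tabular, polynomially many bits | in P | PSPACE-complete | **PSPACE-complete** |

## 2 Related Work

**Defenses against state adversaries.** Zhang et al. (2020) showed that robust policies may need to randomize, and Zhang et al. (2021) advocated policies with memory. Kaplowitz et al. (2026) give an algorithm for approximate equilibria in history-dependent SA-MDPs. These are special cases of the one-sided games solved by Horák et al. (2023). Zhang and Sandholm (2024) prove unconditional exponential lower bounds for one training method, the double oracle algorithm, in zero-sum games. Our barrier is conditional, but it covers a broad class of methods.

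**Complexity of planning.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis, 1987; Mundhenk et al., 2000). They remain so when an adversary selects one of several environments at the start; see Bovy et al. (2026) and the references there. The EXP-hardness results for games of incomplete information (Reif, 1984) and for value iteration (Balaji et al., 2019) use exponentially long plays. Our episodes have polynomial length.

**Refereed games.** Feigenbaum, Koller and Shor (1995) proved EXP-hardness for the exact value of succinctly described zero-sum games. The closest work to Section 4 is that of Feige and Kilian (1997), who obtained a constant gap with polynomially many rounds. We follow them in combining a low-degree encoding, random curves and a binary search over time. Their model lets the referee keep secrets from both players, so their theorem does not apply to a state adversary. We prove a one-sided version in full. It also uses degree reduction (Shen, 1992), query hiding on curves (Beaver and Feigenbaum, 1990), and a coin-guessing test (Goldreich, Micali and Wigderson, 1991).

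## 3 Preliminaries

**State-adversarial MDP.** An instance is a tuple $\mathcal M=(\mathcal S,\mathcal A,r,\mathbb P,\mu_0,B,H)$. The state and action sets are finite, $r(s,a)\in[0,1]$, and each perturbation set $B(s)\subseteq\mathcal S$ contains $s$. The first state is drawn from $\mu_0$. Each of the $H$ steps proceeds as follows.

1. The adversary, knowing the whole history and the current state $s$, shows some $o\in B(s)$.
2. The agent, knowing only its own observations and actions, plays $a$.
3. The reward $r(s,a)$ accrues, and the next state is drawn from $\mathbb P(\cdot\mid s,a)$.

Both sides may randomize. Let $J(\pi,\nu)$ be the expected total reward of policy $\pi$ against adversary $\nu$, and define
$$V(\pi)=\min_\nu J(\pi,\nu),\qquad V^*=\max_\pi V(\pi).$$
A policy is *stationary* if it depends only on the current observation. An adversary is stationary if it depends only on the current state. Rewards are not observed. This convention is immaterial for our EXP-hard instances, which pay only as play ends.

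**Representations.** The horizon is always written in unary. A *tabular* instance lists all its data as rational numbers and explicit sets. Its *ambiguity* is $\kappa=\max_o|B^{-1}(o)|$, where $B^{-1}(o)=\{s:o\in B(s)\}$. A *simulator* instance has
$$\mathcal S=\{0,1,2,3,4\}^d,\qquad \mathcal A=\{0,1\},\qquad B(s)=\{o\in\mathcal S:\|o-s\|_\infty\le1\}.$$
Boolean circuits compute its rewards, and they sample its initial and next states from fair bits. After division by 255, this is the usual threat model of pixel inputs with budget $1/255$.

**Standard upper bounds.** In either representation, an SA-MDP is a zero-sum game with perfect recall and an exponentially large tree. The minimax theorem therefore applies, and linear programming computes $V^*$ in exponential time (Koller and Megiddo, 1992).

If the adversary is fixed, the optimal value has the form $\sum_{o_1}\max_{a_1}\cdots\sum_{o_H}\max_{a_H}$ applied to a sum over state paths. Depth-first evaluation takes polynomial space. The same argument applies to POMDPs in both representations.

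## 4 Robust Planning with a Simulator

We first show that a short game captures exponential time even if nothing is hidden from one player. We then realize every such game using observation perturbations alone.

### 4.1 One-Sided Games Capture Exponential Time

**Definition 4.1 (One-Sided Game).** A polynomial-time referee follows a fixed schedule. At each step it tosses a fair coin, sends the agent a bit, receives a bit from the agent, or receives a bit from the adversary. The *transcript* consists of all coins and bits so far. The adversary sees the whole transcript. The agent sees only its *view*, which consists of the bits it has sent or received. The referee's messages and the winner are computed from the transcript.

**Theorem 4.2 (Power of One-Sided Games).** *Let $\mathcal L\in\mathrm{EXP}$ and $\eta\in(0,1/2)$. An input $w$ can be mapped in polynomial time to a one-sided game with the following properties.*

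**(1).** *If $w\in\mathcal L$, a deterministic agent wins with probability at least $1-\eta$ against every adversary.*

**(2).** *If $w\notin\mathcal L$, a deterministic adversary holds every agent to a winning probability of at most $\eta$.*

The adversary defends the claim that an exponentially long computation rejects. The agent directs a binary search for a false step and must then guess a hidden coin. If the adversary's claim is false, the pattern of its lies reveals the coin, although the adversary knows the coin throughout. If the adversary tells the truth, the agent learns almost nothing about the coin.

### 4.2 Hardness of Approximate Robustness

**Lemma 4.3 (Moves from Perturbations).** *Given a one-sided game and a power of two $L$, one can build a simulator instance, in time polynomial in the game's size and $L$, with the following properties.*

**(1).** *If a deterministic agent wins with probability at least $p$ against every adversary, then a deterministic stationary policy has $V(\pi)\ge p$.*

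**(2).** *If a deterministic adversary holds every agent to at most $p$, then a deterministic stationary state adversary holds every policy to at most $p+1/L$.*

The construction makes the agent copy what it sees into the environment. It thereby delivers the adversary's moves without learning them.

**Theorem 4.4 (Inapproximability of the Robust Value).** *For every fixed $\eta\in(0,1/2)$, it is EXP-complete to distinguish the following cases for a simulator instance.*

**(1).** *Some deterministic stationary policy has $V(\pi)\ge1-\eta$.*

**(2).** *Some deterministic stationary adversary holds every policy to at most $\eta$.*

*This holds even when the total reward lies in $\{0,1\}$ and, without perturbations, a polynomial-time policy always earns 1.*

In particular, it is EXP-complete to distinguish $V^*\ge1-\eta$ from $V^*\le\eta$. Both witnesses are deterministic and stationary. The lower bound therefore holds whether or not either side may use memory or randomness. The proofs are in Appendix A.

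### 4.3 Limits of Alternating Training

**Definition 4.5 (Polynomial-Round Scheme).** Such a scheme builds polynomially many tables $\Theta_1,\Theta_2,\dots$ from $\mathcal M$. A table may be exponentially large, but its indices and entries have polynomially many bits. One polynomial-space algorithm computes any entry of $\Theta_i$ from $\mathcal M$, $i$ and lookups in earlier tables. The last table lists a policy's action probabilities as binary fractions.

With entries rounded to polynomially many bits, one round can compute an exact best response for either side, average earlier policies, or take an exact policy-gradient step at all histories at once.

**Corollary 4.6 (Barrier to Adversarial Training).** *Suppose $\mathrm{PSPACE}\ne\mathrm{EXP}$, and fix $\eta\in(0,1/2)$. Every polynomial-round scheme outputs a policy with $V(\pi)\le\eta$ on some simulator instance with $V^*\ge1-\eta$.*

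By comparison, one round solves any POMDP. The obstacle thus lies in the number of alternations, and it remains when every inner problem is solved perfectly.

## 5 Robust Planning in Tabular Environments

A tabular environment cannot store the transcript of Section 4. We instead store the computation in the action probabilities of the policy.

### 5.1 Long Walks in a Fixed Polytope

**Lemma 5.1 (Convex Encoding of Computation).** *For each $\mathcal L\in\mathrm{EXP}$, there are a constant $k$ and a nonempty rational polytope $R\subseteq[-1,1]^{2k}$ with the following property. From $w$ one can compute in polynomial time a unary integer $\ell\ge2$ and nonempty rational polytopes $I,F\subseteq[-1,1]^k$, each with a constant number of vertices. With $T=2^\ell-2$, we have $w\in\mathcal L$ if and only if there are points satisfying*
$$z_0\in I,\qquad (z_{t-1},z_t)\in R\quad(1\le t\le T),\qquad z_T\in F.\tag{1}$$

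The proof simulates a Turing machine by a recurrent ReLU network and relaxes each ReLU to linear inequalities. The walk also carries a dual certificate, which forces every relaxation to be tight.

### 5.2 Hardness of Exact Robustness

**Theorem 5.2 (Exact Tabular Planning).** *Given a tabular instance and a rational $\tau$, deciding whether $V^*\ge\tau$ is EXP-complete. This holds even when $\mathcal S\subset\mathbb R$, the perturbation sets are balls of a common radius, and both $|\mathcal A|$ and $\kappa$ are bounded by an absolute constant.*

In the reduction, the agent reads an index bit by bit and answers with the corresponding step of the walk. The adversary chooses between two consecutive indices, and it profits whenever the two answers do not fit together. An episode of length $\ell+1$ thus enforces exponentially many constraints. Since $\mathrm P\ne\mathrm{EXP}$, the theorem rules out a polynomial-time algorithm unconditionally.

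A *one-sided partially observable stochastic game* is a zero-sum stochastic game in which one player sees the full history and the other sees only its own actions and observations.

**Corollary 5.3 (One-Sided Stochastic Games).** *The threshold problem for tabular one-sided partially observable stochastic games with unary horizon is EXP-complete.*

The proofs are in Appendix B.

## 6 Near-Optimal Robust Planning

The hardness in Theorem 5.2 must rest on very small differences in value, because tabular approximation is easier.

**Theorem 6.1 (Approximate Tabular Planning).**

**(1).** *Computing $V^*$ to within $2^{-N}$, with $N$ in unary, takes polynomial space and is PSPACE-hard.*

**(2).** *For $\epsilon\in(0,1)$, a policy with $V(\pi)\ge V^*-\epsilon$ can be computed in time polynomial in the input size and $(1+H^2/\epsilon)^\kappa$.*

Part (2) is a fully polynomial scheme for bounded ambiguity, including the instances of Theorem 5.2. Part (1) shows that a simulator is necessary in Theorem 4.4, unless PSPACE = EXP.

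Both algorithms maintain vectors of promised continuation values, in the manner of Abreu, Pearce and Stacchetti (1990). After an observation, only the coordinates of the at most $\kappa$ compatible states matter. The proof is in Appendix C.

## 7 Conclusion

We determined the complexity of finite-horizon planning against a state adversary. With a simulator, even a coarse approximation is EXP-complete. In tabular environments, the exact problem is EXP-complete and approximation is PSPACE-complete. These are worst-case statements, and the separation from POMDPs assumes PSPACE ≠ EXP. We have not optimized the constant in Theorem 5.2, and the smallest ambiguity that gives EXP-hardness remains open.

## References

- Abreu, Pearce, Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- Balaji, Kiefer, Novotný, Pérez, Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
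- Beaver, Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- Bovy, Probine, Suilen, Topcu, Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
- Feige, Kilian. Making games short. *STOC*, 1997.
- Feigenbaum, Koller, Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.
- Goldreich, Micali, Wigderson. Proofs that yield nothing but their validity. *JACM*, 1991.
- Horák, Bošanský, Kovařík, Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence*, 2023.
- Huang, Papernot, Goodfellow, Duan, Abbeel. Adversarial attacks on neural network policies. arXiv:1702.02284, 2017.
- Kaplowitz, Bohnet Zurcher, Agrawal, Jafari, Schroeder de Witt, Goldberg. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- Koller, Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 1992.
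- McMahan, Wu, Zhu, Xie. Optimal attack and defense for reinforcement learning. *AAAI*, 2024.
- Mundhenk, Goldsmith, Lusena, Allender. Complexity of finite-horizon Markov decision process problems. *JACM*, 2000.
- Papadimitriou, Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- Reif. The complexity of two-player games of incomplete information. *JCSS*, 1984.
- Shen. IP = PSPACE: simplified proof. *JACM*, 1992.
- Siegelmann, Sontag. On the computational power of neural nets. *JCSS*, 1995.
- Sun, Zheng, Liang, Huang. Who is the strongest enemy? Towards optimal and efficient evasion attacks in deep RL. *ICLR*, 2022.
- Zhang, Chen, Boning, Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. *ICLR*, 2021.
- Zhang, Chen, Xiao, Li, Liu, Boning, Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.
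- Zhang, Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

## A Theorems and Proofs of Robust Planning with a Simulator

### A.1 A Chain of Low-Degree Polynomials

Degree means total degree throughout.

**Lemma A.1.** *Let $\mathcal L\in\mathrm{EXP}$. For each input $w$ there are integers $m,q,D,\ell\le\mathrm{poly}(|w|)$ such that the following holds over every finite field $\mathbb F$ of characteristic 2 whose size exceeds a constant. There are polynomials $f_0,\dots,f_T$ in $m$ variables, with $T=2^\ell$ and degree at most $D$. There are also polynomial maps $y_1,\dots,y_q:\mathbb F^m\to\mathbb F^m$ of degree at most $m$, with $y_1$ the identity, and functions $G_t$, such that:*

- *for all $t<T$ and $x\in\mathbb F^m$,*
$$f_{t+1}(x)=G_t\big(x,f_t(y_1(x)),\dots,f_t(y_q(x))\big);\tag{2}$$
- *$f_T$ is the constant 1 if $w\in\mathcal L$, and the constant 0 otherwise;*
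- *$f_0$, $y_j$ and $G_t$ can be evaluated in polynomial time, with $t$ given in binary.*

*Proof.* Take a one-tape machine for $\mathcal L$ that stays within $2^m$ cells and finishes within $2^m$ steps. It then stays frozen, with its verdict in cell 0. Encode the content of a cell, including the head state if present, by an element of a constant-size set $\Sigma\subseteq\mathbb F$. Encode a blank cell without the head by 0.

The next content of a cell is a function of that cell and its two cyclic neighbors. Interpolate this function by a polynomial $g$ of degree at most $3|\Sigma|$. Index the cells by $\{0,1\}^m$, least significant bit first. The two neighbors are given by
$$\mathrm{succ}(x)_i=x_i+\prod_{j<i}x_j,\qquad \mathrm{pred}(x)_i=x_i+\prod_{j<i}(1+x_j).$$

Let $f_0$ be the multilinear extension of the initial tape. It can be evaluated efficiently because only $O(|w|+1)$ cells are nonzero. To simulate one machine step, first replace $f$ by $g(f\circ\mathrm{pred},f,f\circ\mathrm{succ})$. The result has degree at most $D=3|\Sigma|m^2$ and agrees with the next configuration on $\{0,1\}^m$. Then, for $i=1,\dots,m$ in turn, replace $f$ by
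$$(1+x_i)\,f|_{x_i=0}+x_i\,f|_{x_i=1}.$$
This replaces every positive power of $x_i$ by $x_i$. It preserves the values on the Boolean cube and does not increase the degree. After these $m$ operations, $f$ is multilinear again.

After $2^m$ machine steps, replace $f$ by the constant that indicates whether $f(0)$ is an accepting symbol. Pad the chain with identity operations to length $2^\ell$, where $\ell=2m+1$. Every operation has the form (2). The maps used are the identity, pred, succ, the $2m$ substitutions and the zero map. ∎

### A.2 Proof of Theorem 4.2

Fix distinct $\alpha_1,\dots,\alpha_q\in\mathbb F$. Let $\Lambda_1,\dots,\Lambda_q$ be their Lagrange basis polynomials, and let $Z(v)=\prod_j(v-\alpha_j)$. Put $D'=D(q+m\ell)$. A *claim about time $t$* is a pair $(x,z)\in\mathbb F^m\times\mathbb F$. It is *true* if $z=f_t(x)$.

**The basic game.**

1. The referee draws a fair bit $c$ and independent, uniformly random polynomial maps $C,E:\mathbb F\to\mathbb F^m$ of degree at most $\ell$. Define
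$$\Phi(u,v)=\sum_{j=1}^q\Lambda_j(v)\,y_j(C(u))+Z(v)E(u).$$
Then $\Phi(u,\alpha_j)=y_j(C(u))$, and in particular $\Phi(u,\alpha_1)=C(u)$. Each $f_t\circ\Phi$ has degree at most $D'$. Set $\mathrm{lo}=0$, $\mathrm{hi}=T$, $p_0=f_0\circ\Phi$ and $p_T=0$.

2. For $i=1,\dots,\ell$, let $t=(\mathrm{lo}+\mathrm{hi})/2$ and proceed as follows.
   - The adversary sends the coefficients of a bivariate polynomial $p_t$ of degree at most $D'$.
   - The referee then draws $u_i,v_i\in\mathbb F$ uniformly. It sets $\tilde v_i=v_i$ if $c=0$, and $\tilde v_i=\alpha_1$ if $c=1$.
   - The agent receives the claim $(\Phi(u_i,\tilde v_i),\,p_t(u_i,\tilde v_i))$ about time $t$.
   - The agent either accepts, setting $\mathrm{lo}=t$, or rejects, setting $\mathrm{hi}=t$.

3. Now $\mathrm{hi}=\mathrm{lo}+1$. The referee draws $u=u_{\ell+1}$ uniformly and sends the claim $(C(u),\,p_{\mathrm{hi}}(u,\alpha_1))$ about time $\mathrm{hi}$. The agent guesses $c$.

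4. The agent wins if its guess is correct, or if the following identity fails:
$$p_{\mathrm{hi}}(u,\alpha_1)=G_{\mathrm{lo}}\big(C(u),p_{\mathrm{lo}}(u,\alpha_1),\dots,p_{\mathrm{lo}}(u,\alpha_q)\big).\tag{3}$$

The agent knows the time of each claim from its own earlier replies.

**Case $w\in\mathcal L$.** Let the agent accept exactly the true claims, and guess $c=0$ exactly when the last claim is true. Fix any adversary.

Suppose $c=0$. Each pair $(u_i,v_i)$ is drawn after the corresponding $p_t$ is sent. By the Schwartz–Zippel lemma, except with probability $\ell D'/|\mathbb F|$, every accepted $p_t$ equals $f_t\circ\Phi$. In that event $p_{\mathrm{lo}}=f_{\mathrm{lo}}\circ\Phi$, including when $\mathrm{lo}=0$. By (2), the right side of (3) then equals $f_{\mathrm{hi}}(C(u))$. So either (3) fails or the last claim is true, and the agent wins in both cases.

Suppose $c=1$. The univariate polynomials $p_{\mathrm{hi}}(\cdot,\alpha_1)$ and $f_{\mathrm{hi}}\circ C$ are different. Indeed, if $\mathrm{hi}=T$ they are 0 and 1. Otherwise the rejected claim exhibits a point where they differ. The last claim is therefore false, and the agent wins, except with probability $D'/|\mathbb F|$.

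Thus the agent loses with probability at most $\ell D'/|\mathbb F|$.

**Case $w\notin\mathcal L$.** Let the adversary always send $p_t=f_t\circ\Phi$. This also holds for the preset $p_0$ and $p_T$. Then (3) holds and every claim is true. The agent's view is consequently determined by its private randomness and the $\ell+1$ points in the claims, through a rule that does not involve $c$.

Condition on values of all $u_i,v_i$ for which the $u_i$ are distinct and all $Z(v_i)\ne0$. These variables are independent of $(c,C,E)$. The condition fails with probability at most $(\ell+1)(\ell+q)/|\mathbb F|$.

- If $c=1$, the points are $C(u_1),\dots,C(u_{\ell+1})$. They are independent and uniform.
- If $c=0$, then for each fixed $C$, the terms $Z(v_i)E(u_i)$ make the first $\ell$ points independent and uniform. The last point $C(u_{\ell+1})$ is uniform and independent of them.

The conditional law of the view is the same for both values of $c$. So every agent wins with probability at most $\frac12+(\ell+1)(\ell+q)/|\mathbb F|$.

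**Repetition.** Play the basic game $N=\lceil3\log_2(1/\eta)\rceil$ times in sequence with fresh coins, and require the agent to win every time. Choose
$$|\mathbb F|\ge\max\{N\ell D'/\eta,\ 4(\ell+1)(\ell+q)\}.$$
A field of polynomial size suffices, and it can be constructed by exhaustive search. If $w\in\mathcal L$, a union bound gives a losing probability of at most $\eta$. Otherwise each repetition is won with conditional probability at most $3/4$, and $(3/4)^N\le\eta$. ∎

### A.3 Proof of Lemma 4.3

**Construction.** A state has three parts.

- The *hidden register* has coordinates in $\{0,1\}$. It stores the transcript, auxiliary bits and a failure flag.
- The *public register* has coordinates in $\{0,4\}$. It stores a clock and the agent's view in the game.
- The *channel* is one coordinate in $\{0,2,4\}$. It equals 0 unless stated otherwise.

States not of this form are never reached. Each coin toss, referee message and agent message takes one time step. For an agent message, the action is the bit sent. In the other two cases the action is ignored. Coins are drawn only when the schedule calls for them.

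An adversary message takes a *block* of $L$ steps. On entering the block, the environment draws a uniform position $j\in\{1,\dots,L\}$ and uniform bits $\zeta_1,\dots,\zeta_L$. Let $a_i$ be the action at step $i$ of the block.

- At each step $i\ne j$, the channel is $4\zeta_i$. The flag is raised if $a_i\ne\zeta_i$.
- At step $j$, the channel is 2.

At the end of the block, $a_j\oplus\zeta_j$ is appended to the transcript as the adversary's message. A final step pays 1 if the agent wins the game and the flag was never raised. All other rewards are 0. These rules have polynomial-size circuits.

**Proof of (1).** The policy reads a public or channel coordinate as 1 if its observed value is at least 3, and as 0 otherwise. This reading is correct whenever the true value is 0 or 4. During a block, the policy plays its reading of the channel. Otherwise it follows the given strategy, using the view in the public register. The policy is deterministic and stationary, and it never raises the flag.

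Any state adversary now induces an adversary in the game. The latter draws the auxiliary coins itself, simulates the state adversary and the policy, and sends the resulting bits. It needs no future coin of the referee. Hence the expected reward is at least $p$.

**Proof of (2).** The state adversary shows zeros in the hidden register and leaves the public register unchanged. It shows channel value 0 as 1, and channel value 4 as 3. It shows channel value 2 as $1+2(\beta\oplus\zeta_j)$, where $\beta$ is the bit prescribed by the given strategy. Every change has size at most 1, and the observation is a function of the current state.

Interpret the shown values 1 and 3 as bits 0 and 1. Within a block, the shown bits are uniform and independent of $j$ and of the past. Say that the policy *deviates* when its action in a block differs from the shown bit.

Condition on the first deviation occurring at position $i$ of a given block. The observations so far are independent of that block's $j$, so $j=i$ with probability $1/L$. If $j\ne i$, the flag is raised. Runs with a deviation therefore contribute at most $1/L$ to the expected reward.

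Next, define an agent in the game that simulates the policy and feeds it private uniform bits during blocks. Its play against the given strategy can be coupled with the SA-MDP until the first deviation. Runs without a deviation therefore contribute at most $p$. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.6

*Proof of Theorem 4.4.* The two cases give $V^*\ge1-\eta$ and $V^*\le\eta$, so they can be distinguished in EXP. For hardness, apply Theorem 4.2 with error $\eta/2$, followed by Lemma 4.3 with $L\ge2/\eta$.

Without perturbations, a policy can read each $\zeta_i$ and each coin $c$ from the hidden register. It then never raises the flag and always guesses correctly. ∎

*Proof of Corollary 4.6.* Any entry of the last table can be computed by answering every lookup recursively. The recursion has polynomial depth and uses polynomial space at each level. So the output policy $\pi$ can be evaluated in polynomial space.

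Its value $V(\pi)$ is then computed by a depth-first traversal that minimizes over observations and averages over actions and coins. All numbers are binary fractions of polynomial length, so the computation is exact and takes polynomial space.

Suppose the scheme achieved $V(\pi)>\eta$ whenever $V^*\ge1-\eta$. Testing whether $V(\pi)>\eta$ would then distinguish the cases of Theorem 4.4 in PSPACE. ∎

## B Theorems and Proofs of Robust Planning in Tabular Environments

### B.1 Proof of Lemma 5.1

Let $\mathrm{sat}(x)=\min\{1,\max\{0,x\}\}$, applied coordinatewise. We use the following result.

**Fact B.1 (Siegelmann and Sontag, 1995).** *For every Turing machine there is a network $\xi_{t+1}=\mathrm{sat}(W_0\xi_t+b_0)$ of fixed dimension with rational weights, and a polynomial-time encoding of inputs as rational initial vectors in the unit cube, with the following property. If the machine does not halt, a designated coordinate is always 0. If it halts, that coordinate equals 1 at some time polynomial in the input length and running time.*

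**A ReLU recurrence.** Apply Fact B.1 to a machine that halts in exponential time on $\mathcal L$ and loops on all other inputs. Add a coordinate, initially 0, that is updated to the saturated sum of itself and the designated coordinate. It stays 0 if $w\notin\mathcal L$. Otherwise it reaches 1 in exponential time and stays there.

Since $\mathrm{sat}(x)=x_+-(x-1)_+$, each coordinate is the difference of two bounded ReLU units. After rescaling, we obtain fixed rational $W,b,e$ and a recurrence
$$x_t=(Wx_{t-1}+b)_+,\qquad x_t\in[0,1]^{k_0}.\tag{4}$$
The initial vector $x_0=x(w)$ is computable in polynomial time. For a suitable $\ell=\mathrm{poly}(|w|)$ and $T=2^\ell-2$, the value $e^\top x_T$ of the added coordinate is 1 if $w\in\mathcal L$ and 0 otherwise.

**The linear constraints.** Fix a rational $\lambda\in(0,1/2]$ such that $\lambda\|W^\top y\|_\infty\le1/2$ for all $y\in[0,2]^{k_0}$. Put $G=2k_0+4\|b\|_1$. Consider variables
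$$z_t=(x_t,y_{t+1},g_{t+1})\in[0,1]^{k_0}\times[0,2]^{k_0}\times[-G,G].$$
Let $(z_{t-1},z_t)\in R$ mean that both points lie in this box and
$$x_t\ge Wx_{t-1}+b,\qquad y_t\le\mathbf 1+\lambda W^\top y_{t+1},\qquad g_t=\mathbf 1^\top x_t-b^\top y_t+\lambda g_{t+1}.$$
Within the box, define the end conditions by
$$I:\quad x_0=x(w),\quad g_1=y_1^\top Wx(w);$$
$$F:\quad e^\top x_T=1,\quad y_{T+1}=0,\quad g_{T+1}=0.$$
All constraints are linear, because $x(w)$ is a constant.

Write $a_t=Wx_{t-1}+b$ and $\bar y_t=\mathbf 1+\lambda W^\top y_{t+1}-y_t\ge0$. Then
$$y_t^\top(x_t-a_t)+\bar y_t^\top x_t=(g_t-\lambda g_{t+1})+\lambda y_{t+1}^\top Wx_t-y_t^\top Wx_{t-1}.$$
Multiply by $\lambda^{t-1}$ and sum over $t$. When $y_{T+1}=0$ and $g_{T+1}=0$, the right side telescopes to give
$$\sum_{t=1}^T\lambda^{t-1}\big[y_t^\top(x_t-a_t)+\bar y_t^\top x_t\big]=g_1-y_1^\top Wx_0.\tag{5}$$

**A walk implies acceptance.** Suppose (1) holds. The right side of (5) is zero, and every coordinate product on the left is nonnegative. So all these products vanish. Since $y_t+\bar y_t\ge\frac12\mathbf 1$, every coordinate satisfies $x_{t,i}=a_{t,i}$ or $x_{t,i}=0$. Together with $x_t\ge a_t$ and $x_t\ge0$, this gives (4). The condition $e^\top x_T=1$ now implies $w\in\mathcal L$.

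**Acceptance implies a walk.** Take the trajectory (4), and set $y_{T+1}=0$ and $g_{T+1}=0$. Going backward, define
$$y_{t,i}=\begin{cases}(\mathbf 1+\lambda W^\top y_{t+1})_i&\text{if }a_{t,i}\ge0,\\0&\text{otherwise.}\end{cases}$$
Define $g_t$ by its recurrence. By induction, $y_t\in[0,3/2]^{k_0}$, $\bar y_t\ge0$ and $|g_t|\le G$. So the constraints of $R$ hold. The left side of (5) vanishes, which gives $z_0\in I$. If $w\in\mathcal L$, then also $z_T\in F$.

This construction shows that $R$ and $I$ are nonempty for every input. The set $F$ is nonempty because the added coordinate takes the value 1 somewhere in the box. Finally, map the box affinely onto $[-1,1]^k$, where $k=2k_0+1$. The dimensions and numbers of constraints are constant. The polytopes therefore have constantly many vertices, which can be listed in polynomial time. ∎

### B.2 Proof of Theorem 5.2

Membership in EXP was noted in Section 3. For hardness, apply Lemma 5.1 to a fixed EXP-complete language. Set
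$$R_0=\{0\}\times I,\qquad R_t=R\quad(1\le t\le T),\qquad R_{T+1}=F\times\{0\}.$$
The indices are exactly the $\ell$-bit integers. A walk (1) exists if and only if there are points $(z_t^-,z_t^+)\in R_t$ with $z_t^+=z_{t+1}^-$ for $0\le t\le T$.

**Step 1: an index game.** A referee draws a uniform coordinate $i\in\{1,\dots,k\}$, sign $\sigma\in\{-1,1\}$ and position $j\in\{1,\dots,\ell\}$. It sends the agent $\ell$ bits, most significant first.

- The first $j-1$ bits form a uniform string $\omega$.
- Bit $j$ is a bit $\beta$ chosen by the adversary, who knows $i,\sigma,j,\omega$.
- All remaining bits equal $1-\beta$.

The agent sees only the resulting index $t'$ and selects a vertex $(z^-,z^+)$ of $R_{t'}$. Its payoff is $(1+\sigma z_i^+)/2$ if $\beta=0$, and $(1+\sigma z_i^-)/2$ if $\beta=1$.

Let $t$ have binary expansion $\omega01\cdots1$. The adversary is choosing between the indices $t$ and $t+1$. Every $t\in\{0,\dots,T\}$ has positive probability, since $j$ can be the position of its last zero.

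The payoff is affine in the vertex. A randomized agent therefore matters only through its mean vertices $(z_t^-,z_t^+)$, and these can be arbitrary points of the $R_t$. Since $\mathbb E_\sigma\min\{\sigma x,\sigma y\}=-|x-y|/2$, the value of the game is
$$\mathrm{val}=\frac12-\frac14\min_{(z_t^-,z_t^+)\in R_t}\ \mathbb E_{t,i}\big|z_{t,i}^+-z_{t+1,i}^-\big|.$$
The minimum is attained by compactness. Thus $\mathrm{val}=1/2$ if $w\in\mathcal L$, and $\mathrm{val}<1/2$ otherwise.

**Step 2: the SA-MDP.** Use layers $h=1,\dots,\ell+1$, an absorbing state with zero reward, and $H=\ell+1$. A state in a layer has a *channel* in $\{0,\dots,4\}$ and a *label*. On entry to layer $h\le\ell$, one of two things happens.

- With probability $2/3$, the state is a *test*. Its channel is $4\zeta$ for a uniform bit $\zeta$. The agent earns 1 if it plays $\zeta$, and 0 otherwise. Play then moves to the absorbing state.
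- With probability $1/3$, the index game continues with no reward. If $j$ has not yet occurred, then $j=h$ with probability $1/(\ell-h+1)$. If $j=h$, the channel is 2 and the agent's action is recorded as $\beta$. Otherwise the channel is four times the next bit of the index.

In these layers, every nonzero action counts as 1. In the last layer, the channel is 0, the action names a vertex, and the reward is the payoff of the game. Vertex lists are padded by repetition to a common constant length.

The label records whether the state is a test, the pair $(i,\sigma)$, and the value of $\beta$ or that it is unset. It also records whether the bits so far are all zero, all one or mixed, which determines the final polytope. A constant number $K$ of labels suffices. Include all combinations of layer, channel and label as states, with arbitrary dynamics at unreachable ones.

Place the state with layer $h$, channel $c$ and label $\chi\in\{0,\dots,K-1\}$ at
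$$10h+c+\frac{\chi}{4K}\in\mathbb R.$$
Place the absorbing state at $-10$, and use perturbation radius $5/4$. The adversary can then change the label freely and the channel by at most 1, and it cannot change the layer. Hence $\kappa\le3K$.

**Step 3: the value.** We claim that
$$V^*=1-3^{-\ell}+3^{-\ell}\,\mathrm{val}.\tag{6}$$
Call a policy *copying* if, in layers $h\le\ell$, it plays 1 exactly when the shown channel is at least 3. Such a policy passes every test. With probability $3^{-\ell}$ no test occurs, and conditional on this the play is that of the index game. A copying policy that ends with an optimal strategy for that game gives the lower bound in (6).

For the upper bound, take an optimal mixed strategy for the adversary in the index game. The state adversary always shows label 0. It shows channel 0 as 1, channel 4 as 3, and channel 2 as $1+2\beta$, where $\beta$ is prescribed by that strategy. Consider a deterministic best response to this adversary.

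Take an observation history at which this response fails to copy for the first time. Let $p$ be the probability of the earlier observations together with entry to the current layer. The current observation comes from a test with probability exactly $p/3$. It comes from a continuing game with probability at most $p/3$.

The total reward is at most 1, so failing to copy earns at most $p/3$ from this history onward. Copying from this history onward earns at least $p/3$ from the tests alone. Making this replacement at every first failure gives a copying best response. Its expected reward is at most the right side of (6).

This proves (6). Therefore $V^*\ge1-\frac12 3^{-\ell}$ if and only if $w\in\mathcal L$. The construction takes polynomial time. ∎

*Proof of Corollary 5.3.* Split each SA-MDP step into two turns. At state $s$, the informed player selects $o\in B(s)$, and play moves to a state $(s,o)$ that emits $o$. The other player then acts, and the next state emits a constant symbol. This transformation has polynomial size and preserves the value. Membership in EXP follows from linear programming, as in Section 3. ∎

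## C Theorems and Proofs of Near-Optimal Robust Planning

For $v\in\mathbb R^{\mathcal S}$, write
$$(\mathcal T_av)(s)=r(s,a)+\sum_{s'}\mathbb P(s'\mid s,a)\,v(s').$$
For an $h$-step policy $\pi$, let $v^\pi(s)$ be its worst-case return from $s$. Let $\pi^{o,a}$ be its continuation after observation $o$ and action $a$. The adversary sees $o$, $a$ and the next state before it moves again. Hence
$$v^\pi(s)=\min_{o\in B(s)}\sum_a\pi(a\mid o)\,\big(\mathcal T_av^{\pi^{o,a}}\big)(s).\tag{7}$$
The adversary also sees the initial state, so $V(\pi)=\mu_0^\top v^\pi$.

### C.1 Proof of Theorem 6.1(1)

**Upper bound.** Let $\delta$ be the largest negative power of two with $H(|\mathcal A|H+1)\delta\le2^{-N}$. Put $\mathcal G_0=\{0\}$. Let $\mathcal G_h$ consist of the vectors $v\in(\delta\mathbb Z\cap[0,h])^{\mathcal S}$ for which there are action distributions $p_o$ with entries in $\delta\mathbb Z$, and vectors $v^{o,a}\in\mathcal G_{h-1}$, such that
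$$v(s)\le\sum_ap_o(a)\,(\mathcal T_av^{o,a})(s)\qquad\text{for all }s\text{ and }o\in B(s).$$
By (7) and induction, every $v\in\mathcal G_h$ satisfies $v\le v^\pi$ for some $h$-step policy $\pi$.

Conversely, for each such policy, some $v\in\mathcal G_h$ satisfies
$$v\ge v^\pi-h(|\mathcal A|H+1)\delta\,\mathbf 1.$$
To see this, apply the induction hypothesis to the continuations in (7). Round each $\pi(\cdot\mid o)$ to a grid distribution, changing each entry by at most $\delta$. This loses at most $|\mathcal A|H\delta$. Rounding the resulting minimum down loses at most another $\delta$.

It follows that $\max_{v\in\mathcal G_H}\mu_0^\top v$ is within $2^{-N}$ of $V^*$. Membership in $\mathcal G_h$ is tested by enumerating witnesses of polynomial length and recursing. The recursion has depth $H$, so polynomial space suffices.

**Lower bound.** Papadimitriou and Tsitsiklis (1987) prove that the threshold problem is PSPACE-hard for POMDPs with polynomial horizon in which the agent observes the cell of a partition of the states. Rescale the rewards to $[0,1]$, and let $B(s)$ be the cell of $s$.

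The agent can always recover the cell. The adversary can reveal nothing more by showing a fixed representative of it. Thus $V^*$ equals the value of the POMDP. That value is attained by a deterministic policy, so it is a multiple of $1/Q^{H+1}$, where $Q$ is a common denominator of the input numbers. Polynomially many bits of precision therefore determine it exactly. ∎

### C.2 Proof of Theorem 6.1(2)

**Algorithm.** Put $\delta=\epsilon/H$, $\Gamma=\delta\mathbb Z\cap[0,H]$ and $\mathcal V_0=\{0\}$. For $h=1,\dots,H$, define two families.

- $\mathcal K_h(o)$ is the set of pairs $(a,\alpha)\in\mathcal A\times\Gamma^{B^{-1}(o)}$ such that $\alpha\le\mathcal T_av'$ on $B^{-1}(o)$ for some $v'\in\mathcal V_{h-1}$.
- $\mathcal V_h$ is the set of $v\in[0,h]^{\mathcal S}$ such that, for every $o$, some distribution on $\mathcal K_h(o)$ has $\mathbb E[\alpha]\ge v$ on $B^{-1}(o)$.

Given the sets $\mathcal K_{h-1}(\cdot)$, membership in $\mathcal K_h(o)$ is a linear feasibility problem. Its variables are $v'$ and the distributions that certify $v'\in\mathcal V_{h-1}$. There are at most $H|\mathcal S||\mathcal A|(1+H^2/\epsilon)^\kappa$ candidate pairs in total. All coefficients are input numbers or grid values, so bit lengths do not grow with $h$.

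Solve these programs, and store a witness for each feasible pair. Finally, maximize $\mu_0^\top v$ over $\mathcal V_H$ with one more linear program. This takes the stated time.

**The promises are kept.** A policy holding $v\in\mathcal V_h$ responds to $o$ by sampling $(a,\alpha)$ from the certifying distribution. It plays $a$ and continues with the stored witness $v'$. By induction, from any state $s\in B^{-1}(o)$ its expected return is at least
$$\mathbb E\big[(\mathcal T_av')(s)\big]\ge\mathbb E[\alpha(s)]\ge v(s).$$
This holds even if the adversary sees the policy's memory after each action.

**The promises are nearly optimal.** We show that for every $h$-step policy $\pi$, some $v\in\mathcal V_h$ satisfies $v\ge v^\pi-h\delta\mathbf 1$. By induction, choose such vectors $v^{o,a}\in\mathcal V_{h-1}$ for the continuations $\pi^{o,a}$. Let $\alpha_{o,a}$ be $\mathcal T_av^{o,a}$ restricted to $B^{-1}(o)$ and rounded down to $\Gamma$. Then $(a,\alpha_{o,a})\in\mathcal K_h(o)$. The vector
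$$v(s)=\min_{o\in B(s)}\sum_a\pi(a\mid o)\,\alpha_{o,a}(s)$$
lies in $\mathcal V_h$, and (7) gives $v\ge v^\pi-h\delta\mathbf 1$.

Taking $h=H$ and an optimal $\pi$ shows that the computed policy has value at least $V^*-H\delta=V^*-\epsilon$. ∎
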